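\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks

\title{Honest adaptive confidence bands for additive regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fixed dimension, a confidence band that is valid over a H\"older ball cannot adapt to the smoothness of the regression function.
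We show that this impossibility disappears in additive models with sufficiently many components.
With $d\asymp n^\gamma$ covariates, we construct a band that covers the whole regression function on $[0,1]^d$ for all $r$-smooth components, and whose width has the minimax order whenever the components are $s$-smooth and $\gamma$ reaches an explicit threshold $\gamma^*(r,s)$.
No self-similarity or shape restriction is imposed, the design is unknown and dependent, and the errors need only two moments.
Below the threshold no band adapts, and we determine the exact order of the smallest attainable width.
For instance, a band that is valid for twice differentiable components can fully exploit a Lipschitz second derivative if and only if $\gamma\ge5/14$.
We also show that adaptation tolerates a number of rough components, and that it is lost entirely when pairwise interactions are admitted.
\end{abstract}

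\noindent\textbf{Keywords:} Adaptation, additive models, honest confidence band, moment matching, smoothing bias

\section{Introduction}\label{sec:intro}

A simultaneous confidence band is the usual way to report the uncertainty of a nonparametric regression estimate.
The main difficulty in constructing one is the smoothing bias, whose size depends on the unknown smoothness of the regression function.
Undersmoothing and bias correction (Xia, 1998; Cheng et al., 2018) make the bias negligible by assuming more smoothness than the width of the band reflects.
One would prefer a band that is \emph{honest}, so that its coverage holds uniformly over a large class of functions, and \emph{adaptive}, so that it is as narrow as if the true smoothness were known.

For functions of a fixed number of variables, these two requirements are incompatible.
By the argument of Low (1997), a band that is honest over a H\"older ball has the same order of width at the zero function as in the worst case; see also Genovese and Wasserman (2008) and Hoffmann and Nickl (2011).
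Positive results have therefore been obtained by changing the problem.
One can restrict the class to self-similar functions (Picard and Tribouley, 2000; Gin\'e and Nickl, 2010; Bull, 2012; Chernozhukov et al., 2014) or impose a shape constraint (D\"umbgen, 2003).
One can allow the band to miss the function on a small set (Hall and Horowitz, 2013; Cai et al., 2014).
One can also replace the band by a ball in $L_2$ or $L_p$, where adaptation is possible over a limited range (Robins and van der Vaart, 2006; Carpentier, 2013; Aronow and Lopatto, 2026).

The same difficulty appears in additive regression.
Wang and Yang (2009), Lu et al.\ (2020) and Gregory et al.\ (2021) develop inference for components of prescribed smoothness.
Kim and Choi (2026), whose work is our starting point, remove the leading bias of smooth backfitting by regressing the estimates on the squared bandwidth, and obtain bands from a Gumbel limit.
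Their estimation theory assumes two derivatives, while their bands require the second derivative to be Lipschitz.
When the number $d$ of covariates is fixed, Low's argument shows that no band can be honest under the first assumption and gain from the second.
Additive models with growing $d$ and without sparsity have been studied by Wahl (2014), Jirak et al.\ (2026) and Ferrere et al.\ (2026), but we know of no result on adaptive bands in this setting.

We prove that honest adaptive bands for the additive regression function do exist once $d$ is large enough, and we determine how large it must be.
Let $d\asymp n^\gamma$, and consider bands that cover the regression function at every point of $[0,1]^d$, uniformly over all components in a H\"older ball of smoothness $r$.
We find the exact order of the smallest width that such a band can have when the components have smoothness $s>r$.
There are three regimes.
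If $\gamma<1/(2r+1)$, the extra smoothness is of no use.
If $\gamma$ is at least an explicit number $\gamma^*(r,s)$, the width can be of order $d(\log n/n)^{s/(2s+1)}$, which is optimal even when $s$ is known.
In between, the width follows a new polynomial rate.
For the two assumptions of Kim and Choi (2026), the threshold is $\gamma^*(2,3)=5/14$.
If $\gamma\ge3/(2r)$, a single band adapts over any prescribed bounded range of $s\ge r$.

Low's argument hides one narrow bump in the noise.
The uniform error of an additive function is, up to a constant, the sum of the uniform errors of its components, so that a perturbation comparable to the width of the band needs bumps in many components.
These bumps cannot be located, but they leave a trace in the power sums of the wavelet coefficients.
We estimate power sums of all even orders up to $\log_2 n$ and convert them into a confidence bound for the bias.
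A large number of components is not enough by itself: we prove that a model with all pairwise interactions permits no adaptation at all.

Our proofs build on several earlier ideas.
Estimating a norm in order to obtain an adaptive confidence set is the approach of Robins and van der Vaart (2006) and, for $L_p$, of Carpentier (2013).
Unbiased estimation of even powers and lower bounds by moment matching go back to Lepski et al.\ (1999); see also Cai and Low (2011), and Kania et al.\ (2025) for the related problem of tolerant testing.
In those works the norm of interest is fixed in advance.
Here the target is the supremum norm, and the threshold arises from the competition among all even orders at all resolution levels.

Section~\ref{sec:method} constructs the band and establishes its coverage.
Section~\ref{sec:inference} determines the optimal width and treats rough components and interactions.
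Section~\ref{sec:conclusion} lists some remaining questions.
All proofs are in the Supplementary Material that follows the references.

\section{Data-driven bias bounds}\label{sec:method}

\subsection{Model and pilot estimators}\label{subsec:pilot}

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^d\times\R$, where
\begin{equation}\label{eq:model}
Y=m(X)+\varepsilon,\qquad m(x)=m_0+\sum_{j=1}^d m_j(x_j),\qquad \int_0^1 m_j=0 .
\end{equation}
We write $X_{ij}$ for the $j$th coordinate of $X_i$.
Fix $\kappa\ge1$, $\sigma>0$, $M>0$, $\alpha\in(0,1/3)$, $r>1/2$ and an integer $S\ge r$.
For $t>0$ and $\ell=\lceil t\rceil-1$, let $\cH(t)$ be the set of $g:[0,1]\to\R$ with $\int g=0$ and
\[
\max_{0\le i\le \ell}\|g^{(i)}\|_\infty+\sup_{x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{t-\ell}}\le M .
\]
We work under the following conditions.

\begin{enumerate}[label=(A\arabic*),leftmargin=*]
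\item For all bounded measurable $g_1,\dots,g_d$ with $\int g_j=0$,
\[
\kappa^{-1}\sum_{j=1}^d\int g_j^2\le \Var\Big(\sum_{j=1}^d g_j(X_{1j})\Big)\le\kappa\sum_{j=1}^d\int g_j^2 .
\]
\item $\E(\varepsilon\mid X)=0$ and $\E(\varepsilon^2\mid X)\le\sigma^2$.
\item $m_j\in\cH(r)$ for $1\le j\le d$.
\item $d\asymp n^\gamma$ for some $0<\gamma<(2r-1)/(2r+1)$.
\end{enumerate}

Condition (A1) holds if $X$ has a density between $\kappa^{-1}$ and $\kappa$, however rough.
It also holds for a Gaussian copula whose correlation matrix has eigenvalues in $[\kappa^{-1},\kappa]$ (Guo and Zhang, 2022).
The upper bound in (A4) is discussed in Remark~\ref{rem:range}.

Let $\cP_r$ be the set of laws of $(X,Y)$ that satisfy \eqref{eq:model} and (A1)--(A3).
For $r\le s\le S$, let $\cP_s\subset\cP_r$ be the subset on which $m_j\in\cH(s)$ for all $j$.
A \emph{band} $\cC$ is a data-dependent family of intervals $\cC(x)$, $x\in[0,1]^d$.
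Its \emph{width} $|\cC|$ is the supremum of their lengths, and $m\in\cC$ means that $m(x)\in\cC(x)$ for every $x$.
Events concerning bands are assumed to be measurable.
A band is \emph{honest} over a class $\cP$ if $P(m\in\cC)\ge1-\alpha$ for all $P\in\cP$.
Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters, including $s$ and $\gamma$.
They do not depend on $n$, on $P$ or on the level $l$ below, and they depend on the order $q$ only when it is declared fixed.

We use the piecewise polynomial wavelets of Alpert (1993).
Let $V_l$ be the space of functions that are polynomials of degree less than $S$ on each of the $2^l$ dyadic cells of $[0,1]$.
Let $(\psi_{0k})_k$ be an orthonormal basis of the centered functions in $V_1$.
For $l\ge1$, let $(\psi_{lk})_k$ be an orthonormal basis of $V_{l+1}\ominus V_l$ with $S$ functions supported on each cell.
Level $l$ contains at most $2S\cdot2^l$ functions.
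By scaling and Taylor's formula, there is a constant $c_0=c_0(S)$ such that
\begin{equation}\label{eq:basis}
\sup_x\sum_k|\psi_{lk}(x)|\le c_02^{l/2},\qquad
\Big|\int g\psi_{lk}\Big|\le c_0M2^{-l(t+1/2)}\quad\text{for } g\in\cH(t),\ t\le S,
\end{equation}
and the expansion of such a $g$ converges to it uniformly.
Put $\theta_{jlk}=\int m_j\psi_{lk}$.
Let $\theta_l=(\theta_{jlk})_{j,k}$ collect the level-$l$ coefficients of all components, and let $D_l\le 2Sd2^l$ be its dimension.

Set $J=\lceil 2(\log_2n)/(2r+1)\rceil$, $\theta=(\theta_l)_{0\le l<J}$ and $\Phi(x)=(\psi_{lk}(x_j))_{j,\,l<J,\,k}$.
We eliminate the intercept by forming the differences
\[
Z_i=\{\Phi(X_{2i})-\Phi(X_{2i-1})\}/\sqrt2,\qquad Y_i^*=(Y_{2i}-Y_{2i-1})/\sqrt2 .
\]
Given an integer $q\ge1$, take $q$ disjoint batches of $n_q=\lfloor n/(2q)\rfloor$ differences each.
In batch $b$, let $\hat\Gamma=n_q^{-1}\sum_iZ_iZ_i^\top$ and define
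\[
\hat\theta^{(b,q)}=\hat\Gamma^{-1}n_q^{-1}\sum_iZ_iY_i^*\quad\text{if }\lambda_{\min}(\hat\Gamma)\ge\frac1{2\kappa},
\qquad \hat\theta^{(b,q)}=0\quad\text{otherwise}.
\]
The next proposition is all that we need to know about these estimators.

\begin{proposition}\label{prop:pilot}
Assume (A4), and put $\tau_q^2=5\kappa\sigma^2q/n$.
For all sufficiently large $n$, all $P\in\cP_r$ and all $q\le(\log n)^3$,
\[
\E(\hat\theta^{(1,q)}-\theta)(\hat\theta^{(1,q)}-\theta)^\top\preceq\tau_q^2I .
\]
\end{proposition}

Let $q_0$ be the smallest odd integer with $q_0\ge16\log n$.
Define $\tilde\theta$ as the coordinatewise median of $\hat\theta^{(1,q_0)},\dots,\hat\theta^{(q_0,q_0)}$, following the device of Nemirovsky and Yudin (1983).
Its coordinatewise accuracy is $\lambda:=2\tau_{q_0}\asymp(\log n/n)^{1/2}$.

\subsection{Bias bounds and the confidence band}\label{subsec:band}

Omitting level $l$ from the estimate causes a bias of at most $c_02^{l/2}\sum_j\max_k|\theta_{jlk}|$.
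H\"older's inequality gives, for every $q\ge1$,
\begin{equation}\label{eq:holder}
\sum_{j=1}^d\max_k|\theta_{jlk}|\le d^{1-1/q}\|\theta_l\|_q .
\end{equation}
Let $\cQ$ be the set of even integers in $[2,\log_2n]$.
For $q\in\cQ$ and $l<J$, we estimate $\|\theta_l\|_q^q$ by
\[
T_{lq}=\sum_{j,k}\ \prod_{b=1}^q\hat\theta^{(b,q)}_{jlk}.
\]
Since the factors are independent, no correction for the moments of the errors is needed.

Choose deterministic weights $\omega_l\ge1/(2J)$ with $\sum_{l<J}\omega_l\le1$; the \emph{default} choice is $\omega_l=1/J$.
With $\delta_{lq}=\alpha\omega_l2^{-q}$, define
\begin{align}
U_{lq}&=2(T_{lq})_+^{1/q}+4\delta_{lq}^{-1/q}\big(\|\tilde\theta_l\|_\infty+2\lambda\big)+2\tau_q(D_l/\delta_{lq})^{1/(2q)},\label{eq:U}\\
B_l&=\min\Big\{c_0M2^{-l(r+1/2)},\ \min_{q\in\cQ}d^{-1/q}U_{lq}\Big\}.\notag
\end{align}
Then $U_{lq}$ is an upper confidence bound for $\|\theta_l\|_q$, and $dB_l$ is one for the left side of \eqref{eq:holder}.
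We keep a level when its bias bound exceeds its estimation error:
\[
\hat m_j=\sum_{l<J:\,B_l>\lambda}\ \sum_k\tilde\theta_{jlk}\psi_{lk},\qquad
\hat m_0=\frac1n\sum_{i=1}^n\Big\{Y_i-\sum_{j=1}^d\hat m_j(X_{ij})\Big\}.
\]
Finally, put
\[
\hat w=c_0d\Big\{\sum_{l<J}2^{l/2}\min(\lambda,B_l)+c_0M\sum_{l\ge J}2^{-lr}\Big\},
\]
and let $\hat\cC(x)$ be the closed interval with endpoints
\begin{equation}\label{eq:band}
\hat m_0+\sum_{j=1}^d\hat m_j(x_j)\ \pm\ \Big(2\hat w+\sigma\sqrt{3/(\alpha n)}\Big).
\end{equation}
With the default weights, nothing in this construction depends on $s$.

\subsection{Properties of the band}\label{subsec:properties}

For $l<J$ and $N=2^l$, define
\begin{equation}\label{eq:h}
h_l=\min\Bigg\{\sqrt{\frac{N\log n}{n}},\ \ N^{-r},\ \ \min_{q\in\cQ}\bigg[N^{1/q-s}+\sqrt{\frac{qN}{n}}\Big(\frac{N}{d\omega_l}\Big)^{1/(2q)}\bigg]\Bigg\}.
\end{equation}

\begin{theorem}\label{thm:band}
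Assume (A4), and let $r\le s\le S$.
For all sufficiently large $n$ and every $P\in\cP_r$, there is an event of probability at least $1-2\alpha/3-1/n\ge1-\alpha$ on which the following hold:
\begin{itemize}
\item[(i)] Coverage: $\sum_{j=1}^d\|\hat m_j-m_j\|_\infty\le\hat w$ and $m\in\hat\cC$.
\item[(ii)] Width: if $P\in\cP_s$, then $|\hat\cC|\lesssim d\sum_{l<J}h_l$.
\end{itemize}
\end{theorem}

The first two entries of \eqref{eq:h} are the usual stochastic error and worst-case bias.
The third is what the data reveal about the bias.
Raising $q$ reduces the factor $N^{1/q}$ lost in \eqref{eq:holder}, but it also weakens the gain $(N/d)^{1/(2q)}$ obtained by pooling the components.

\begin{remark}
The band can be moved to any other estimator $\check m$, such as a smooth backfitting estimator with cross-validated bandwidths.
If $\hat m$ denotes the center of \eqref{eq:band}, it suffices to add $\|\check m-\hat m\|_\infty$ to the half-width.
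On the event of Theorem~\ref{thm:band}, the new band covers $m$ and has width at most $2|\hat\cC|+2\|\check m-m\|_\infty$.
\end{remark}

\section{Adaptive simultaneous inference}\label{sec:inference}

\subsection{The optimal width}\label{subsec:optimal}

Write $e_n(t)=(\log n/n)^{t/(2t+1)}$.
We say that a band \emph{has width $w$ on} $\cP'$ if $P(|\cC|\le w)\ge1-\alpha$ for all $P\in\cP'$.
For $\cP'\subset\cP$, define
\[
W_n(\cP,\cP')=\inf\big\{w:\text{some band is honest over $\cP$ and has width $w$ on $\cP'$}\big\}.
\]
The benchmark for adaptation is the width attainable when $s$ is known.

\begin{proposition}\label{prop:known}
Assume (A4), and let $r\le s\le S$.
Then $W_n(\cP_s,\cP_s)\asymp d\,e_n(s)$.
\end{proposition}

Let $s>r$.
Put $t_2=r$ and $t_q=\max\{r,\,s-1/(q-2)\}$ for $q=4,6,\dots$, and define
\begin{equation}\label{eq:exponents}
\rho_q=\frac{t_q(q+\gamma)}{q(2t_q+1)+1},\qquad
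\gamma_q=\frac{s+q(s-t_q)}{t_q(2s+1)},\qquad
\rho(\gamma)=\inf_{q}\rho_q,\qquad
\gamma^*(r,s)=\sup_{q}\gamma_q,
\end{equation}
where $q$ runs over the positive even integers.
Direct calculation shows that
\begin{equation}\label{eq:equiv}
\rho_q\ge\frac{s}{2s+1}\iff\gamma\ge\gamma_q,\qquad
\lim_{q\to\infty}\rho_q=\frac{s}{2s+1},\qquad
\gamma_2=\frac{3s-2r}{r(2s+1)}>\frac1{2r+1}.
\end{equation}
Hence $\rho(\gamma)=s/(2s+1)$ if $\gamma\ge\gamma^*(r,s)$.
Otherwise $\rho(\gamma)<s/(2s+1)$, and the infimum is attained.
The following is our main result.

\begin{theorem}\label{thm:main}
Assume (A4), and let $r<s\le S$.
Then
\[
W_n(\cP_r,\cP_s)\asymp
\begin{cases}
d\,(\log n/n)^{r/(2r+1)}, & \gamma<1/(2r+1),\\[2pt]
d\,n^{-\rho(\gamma)}, & 1/(2r+1)\le\gamma<\gamma^*(r,s),\\[2pt]
d\,(\log n/n)^{s/(2s+1)}, & \gamma\ge\gamma^*(r,s).
\end{cases}
\]
In particular, a band that is honest over $\cP_r$ and has the minimax order of width on $\cP_s$ exists if and only if $\gamma\ge\gamma^*(r,s)$.
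The band $\hat\cC$ with the default weights attains the first and third rates, and attains the second within a factor $(\log n)^{1/4}$.
The lower bounds hold even if the design is known to be uniform and the errors are known to be $\cN(0,\sigma^2)$.
\end{theorem}

The threshold is not monotone in $s$.
For $r=2$ and $s=9/4,\,5/2,\,3,\,4$, it equals $15/44$, $3/8$, $5/14$ and $4/9$, and the supremum is attained at $q=6,4,2,2$, respectively.
For adaptation over an interval, the condition has a simple form.

\begin{corollary}\label{cor:range}
Assume (A4), and let $r+1/2\le\bar s\le S$.
There is a single sequence of bands, honest over $\cP_r$, with width $O(d\,e_n(s))$ on $\cP_s$ for every $s\in[r,\bar s]$ if and only if
\[
\gamma\ge\max\Big\{\frac{2r+5}{4r(r+1)},\ \frac{3\bar s-2r}{r(2\bar s+1)}\Big\}.
\]
The right side is less than $3/(2r)$ for every $\bar s$.
\end{corollary}

For example, let $3/8\le\gamma<2/5$.
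With $r=2$, the band adapts over the whole interval $[2,3]$.
With $r=4$, it adapts over $[4,S]$ for any prescribed $S$.
In both cases its width tends to zero throughout $\cP_r$.

\begin{remark}\label{rem:range}
For $r>1$, the value $\gamma=2r/(3r+3)$ lies in the range (A4), exceeds $1/(2r+1)$ and gives $\rho_2=\gamma$.
By Theorem~\ref{thm:main}, the optimal width is already bounded away from zero there.
Thus (A4) extends beyond the dimensions in which honest bands can shrink.
\end{remark}

\begin{remark}
The bands of Kim and Choi (2026) concern one component, with $d$ fixed and smoothness prescribed.
For one prespecified component, Low's argument applies whatever $d$ is, because the other components can be set to zero.
Theorem~\ref{thm:main} shows that the regression function behaves differently from each of its components.
In contrast to Gin\'e and Nickl (2010) and Bull (2012), no function is removed from the H\"older ball, and in contrast to Cai et al.\ (2014), no point is removed from the domain.
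\end{remark}

\subsection{Components of unequal smoothness}\label{subsec:rough}

We next allow some components to be rough, without knowing which.
Let $\cP_{s,d_0}$ be the subset of $\cP_r$ on which $m_j\in\cH(s)$ for all but at most $d_0$ indices $j$.

\begin{theorem}\label{thm:rough}
Assume (A4).
Let $r<s\le S$ and $d_0\asymp n^{\gamma_0}$ with $0\le\gamma_0<\gamma$, and put $\gamma'=\min\{\gamma,\,2(\gamma-\gamma_0)\}$.
\begin{itemize}
\item[(i)] If $\gamma'\ge1/(2r+1)$, then $W_n(\cP_r,\cP_{s,d_0})\lesssim(\log n)^{3/2}\,d\,n^{-\rho(\gamma')}+d_0\,e_n(r)$.
\item[(ii)] If $\gamma'<1/(2r+1)$, then $W_n(\cP_r,\cP_{s,d_0})\gtrsim d\,n^{-r/(2r+1)}$.
\end{itemize}
\end{theorem}

Thus up to $\sqrt d$ rough components cost only their own estimation error and a logarithmic factor.
Moreover, $\rho(\gamma')>r/(2r+1)$ whenever $\gamma'>1/(2r+1)$.
A polynomial improvement on the worst-case width is therefore possible if and only if $\gamma'>1/(2r+1)$.

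\subsection{Models with interactions}\label{subsec:inter}

Additivity is essential to Theorem~\ref{thm:main}.
Consider
\[
m(x)=m_0+\sum_jm_j(x_j)+\sum_{j<j'}m_{jj'}(x_j,x_{j'}),
\]
where each $m_{jj'}$ integrates to zero in either argument.
Let $X$ be uniform on $[0,1]^d$, and let $\varepsilon\sim\cN(0,\sigma^2)$ be independent of $X$.
Let $\cI_r$ be the class in which $m_j\in\cH(r)$ and the bivariate H\"older norms of order $r$ of the $m_{jj'}$ are at most $M$.
Let $\cI_s\subset\cI_r$ be the subclass in which the same holds with $s$.
Put
\[
w_n(t)=d^2\Big(\frac{\log n}{nd}\Big)^{t/(2t+2)}.
\]

\begin{theorem}\label{thm:inter}
Let $1<r<s\le S$ and $d\asymp n^\gamma$ with $0<\gamma<(r-1)/(2r+1)$.
Then
\[
W_n(\cI_r,\cI_s)\asymp W_n(\cI_r,\cI_r)\asymp w_n(r),\qquad\text{whereas}\qquad W_n(\cI_s,\cI_s)\lesssim w_n(s).
\]
\end{theorem}

For $r\ge5$, this range contains $\gamma=3/(2r)$.
At the same $n$ and $d$, the additive model then permits adaptation to every $s$, while the interaction model permits none.

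\section{Conclusion}\label{sec:conclusion}

In an additive model with enough components, the data provide a bound on the uniform bias that is sharp in order, and honest bands can adapt to unknown smoothness.
We have determined the number of components required and the optimal width on both sides of this threshold.

Our results concern orders of magnitude.
The band uses known upper bounds $\kappa$, $\sigma$ and $M$, and its constants are conservative, so a calibration for moderate samples remains to be developed.
We have also not shown that the exponent in Theorem~\ref{thm:rough}(i) is sharp when $d_0\gg\sqrt d$ and $1/(2r+1)<\gamma'<\gamma^*(r,s)$.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24, 246--262.
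\item Aronow, P.M., and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.
\item Bull, A.D. (2012). Honest adaptive confidence bands and self-similar functions. \emph{Electron. J. Stat.}, 6, 1490--1516.
\item Cai, T.T., and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 1012--1041.
\item Cai, T.T., Low, M.G., and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.}, 109, 1054--1070.
\item Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. \emph{Electron. J. Stat.}, 7, 2875--2923.
\item Cheng, M.-Y., Huang, T., Liu, P., and Peng, H. (2018). Bias reduction for nonparametric and semiparametric regression models. \emph{Statist. Sinica}, 28, 2749--2770.
\item Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.}, 42, 1787--1818.
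\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9, 423--449.
\item Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
\item Genovese, C., and Wasserman, L. (2008). Adaptive confidence bands. \emph{Ann. Statist.}, 36, 875--905.
\item Gin\'e, E., and Nickl, R. (2010). Confidence bands in density estimation. \emph{Ann. Statist.}, 38, 1122--1170.
\item Gregory, K., Mammen, E., and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \emph{Ann. Statist.}, 49, 1514--1536.
\item Guo, Z., and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Process. Appl.}, 150, 1037--1058.
\item Hall, P., and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Ann. Statist.}, 41, 1892--1921.
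\item Hansen, O.H., and Torgersen, E.N. (1974). Comparison of linear normal experiments. \emph{Ann. Statist.}, 2, 367--373.
\item Hoffmann, M., and Nickl, R. (2011). On adaptive inference and confidence bands. \emph{Ann. Statist.}, 39, 2383--2409.
\item Jirak, M., Meister, A., and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\item Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\item Kim, D., and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 221--253.
\item Low, M.G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.}, 25, 2547--2554.
\item Lu, J., Kolar, M., and Liu, H. (2020). Kernel meets sieve: post-regularization confidence bands for sparse additive model. \emph{J. Amer. Statist. Assoc.}, 115, 2084--2099.
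\item Nemirovsky, A.S., and Yudin, D.B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Perry, A., Wein, A.S., Bandeira, A.S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 46, 2416--2451.
\item Picard, D., and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. \emph{Ann. Statist.}, 28, 298--335.
\item Robins, J., and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 229--253.
\item Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 389--434.
\item Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
\item Wang, J., and Yang, L. (2009). Efficient and fast spline-backfitted kernel smoothing of additive models. \emph{Ann. Inst. Statist. Math.}, 61, 663--690.
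\item Xia, Y. (1998). Bias-corrected confidence bands in nonparametric regression. \emph{J. R. Stat. Soc. Ser. B}, 60, 797--811.
\end{list}
\endgroup

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\noindent\textbf{Organization.}
Section~\ref{supp:main} proves the results of Sections~\ref{sec:method} and~\ref{sec:inference} in order.
The lemmas stated along the way are proved in Section~\ref{supp:lemmas}.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form.
If $\hat\Gamma$ is the average of $b$ i.i.d.\ positive semidefinite $p\times p$ matrices with mean $\Gamma$ and norm at most $B$, then
\begin{equation}\tag{C}\label{eq:chernoff}
\begin{split}
P\{\lambda_{\min}(\hat\Gamma)<\lambda_{\min}(\Gamma)/2\}&\le p\exp\{-b\lambda_{\min}(\Gamma)/(8B)\},\\
P\{\lambda_{\max}(\hat\Gamma)>2\lambda_{\max}(\Gamma)\}&\le p\exp\{-b\lambda_{\max}(\Gamma)/(3B)\}.
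\end{split}
\end{equation}

\section{Proofs of the main results}\label{supp:main}

\subsection{Proof of Proposition~\ref{prop:pilot}}

Let $K=2^J\asymp n^{2/(2r+1)}$.
Both $dK/n$ and $ndK^{-2r}$ are of order $n^{\gamma-(2r-1)/(2r+1)}$, which is a negative power of $n$ by (A4).
In particular, $\theta$ has dimension at most $n$ for large $n$.

Write $Y_i^*=Z_i^\top\theta+R_i+\varepsilon_i^*$, where $\varepsilon_i^*$ is the normalized difference of the errors and $R_i$ that of the function $u(x)=\sum_j\sum_{l\ge J}\sum_k\theta_{jlk}\psi_{lk}(x_j)$.
By (A1) and \eqref{eq:basis},
\[
\E Z_1Z_1^\top=\mathrm{Cov}\,\Phi(X)\succeq\kappa^{-1}I,\qquad
\E R_1^2=\Var\,u(X)\lesssim dK^{-2r}=o(1/n),\qquad
\|Z_1\|_2^2\le2c_0^2dK .
\]
Let $G=\{\lambda_{\min}(\hat\Gamma)\ge1/(2\kappa)\}$.
By \eqref{eq:chernoff}, $P(G^c)$ decays faster than every power of $n$, uniformly in $q\le(\log n)^3$.
We have $\hat\theta^{(1,q)}-\theta=\xi+\zeta$, where
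\[
\xi=1_G\hat\Gamma^{-1}n_q^{-1}\sum_iZ_i\varepsilon_i^*,\qquad
\zeta=1_G\hat\Gamma^{-1}n_q^{-1}\sum_iZ_iR_i-1_{G^c}\theta .
\]
Given the covariates, $\zeta$ is fixed and $\xi$ is centered, with covariance at most $(2\kappa\sigma^2/n_q)I$.
Since least squares is an orthogonal projection, $\|\zeta\|_2^2\le2\kappa n_q^{-1}\sum_iR_i^2$ on $G$.
Hence
\[
\E\|\zeta\|_2^2\le2\kappa\E R_1^2+dM^2P(G^c)=o(1/n).
\]
The second moment matrix is therefore at most $\{2\kappa\sigma^2/n_q+o(1/n)\}I$.
This proves the claim, because $1/n_q=\{2+o(1)\}q/n$.
\qed

\subsection{Proof of Theorem~\ref{thm:band}}

\begin{lemma}\label{lem:power}
Let $q\ge2$ be even, and let $\hat\theta^{(1)},\dots,\hat\theta^{(q)}$ be i.i.d.\ vectors in $\R^D$ with $\E(\hat\theta^{(1)}-\theta)(\hat\theta^{(1)}-\theta)^\top\preceq\tau^2I$.
Put $T=\sum_{i=1}^D\prod_{b=1}^q\hat\theta_i^{(b)}$.
For $0<\delta<1$, with probability at least $1-\delta$,
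\[
\|\theta\|_q\le2T_+^{1/q}+\Delta\qquad\text{and}\qquad T_+^{1/q}\le2\|\theta\|_q+\Delta,
\]
where $\Delta=4\delta^{-1/q}(\|\theta\|_\infty+\tau)+2\tau(D/\delta)^{1/(2q)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
By Proposition~\ref{prop:pilot}, a given coordinate of $\hat\theta^{(b,q_0)}$ errs by more than $\lambda$ with probability at most $1/4$.
By Hoeffding's inequality, the median does so with probability at most $e^{-q_0/8}\le n^{-2}$.
Thus $\|\tilde\theta-\theta\|_\infty\le\lambda$ outside an event of probability $1/n$.
Lemma~\ref{lem:power}, applied to $\theta_l$ with $\delta=\delta_{lq}$, holds for all $l<J$ and $q\in\cQ$ outside an event of probability $\sum_{l,q}\delta_{lq}\le\alpha/3$.
The average error satisfies $|\bar\varepsilon|\le\sigma\sqrt{3/(\alpha n)}$ outside an event of probability $\alpha/3$.
We work outside these three events.

\emph{Coverage.}
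Since $\tau_q\le\lambda$ for $q\in\cQ$, we have $\|\theta_l\|_\infty+\tau_q\le\|\tilde\theta_l\|_\infty+2\lambda$, and so $\|\theta_l\|_q\le U_{lq}$.
By \eqref{eq:basis} and \eqref{eq:holder}, $\sum_j\max_k|\theta_{jlk}|\le dB_l$.
Whether it is kept or omitted, level $l<J$ therefore contributes at most $c_02^{l/2}d\min(\lambda,B_l)$ to $\sum_j\|\hat m_j-m_j\|_\infty$.
Level $l\ge J$ contributes at most $c_0^2dM2^{-lr}$.
The sum is thus at most $\hat w$.
It follows that $|\hat m_0-m_0|\le|\bar\varepsilon|+\hat w$ and $m\in\hat\cC$.

\emph{Width.}
Let $N=2^l$.
The second inequality of Lemma~\ref{lem:power} and $\delta_{lq}^{-1/q}\le2\alpha^{-1/2}\omega_l^{-1/q}$ give
\[
U_{lq}\lesssim\|\theta_l\|_q+\omega_l^{-1/q}(\|\theta_l\|_\infty+\lambda)+\sqrt{q/n}\,(dN/\omega_l)^{1/(2q)} .
\]
For large $n$ we have $1/\omega_l\le2J\le d^{1/4}$.
Also $qd^{1/(2q)}\ge\frac12\log d\gtrsim\log n$.
Hence $\omega_l^{-1/q}\lambda\lesssim d^{1/(4q)}\sqrt{\log n/n}\lesssim\sqrt{q/n}\,d^{1/(2q)}$, and
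\begin{equation}\label{eq:Ubound}
U_{lq}\lesssim\|\theta_l\|_q+\omega_l^{-1/q}\|\theta_l\|_\infty+\sqrt{q/n}\,(dN/\omega_l)^{1/(2q)} .
\end{equation}
If $P\in\cP_s$, the first two terms are $O\{(dN)^{1/q}N^{-s-1/2}\}$ by \eqref{eq:basis}.
Multiplying by $N^{1/2}d^{-1/q}$, we get $2^{l/2}\min(\lambda,B_l)\lesssim h_l$.
The remaining terms of $|\hat\cC|$ are $O(d2^{-Jr}+n^{-1/2})$.
This is $O(dh_0)$, since $2^{-Jr}\le n^{-1/2}\le h_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:known}}\label{supp:known}

Summing the minimum of the first two entries of \eqref{eq:h} gives
\begin{equation}\label{eq:worst}
\sum_{l\ge0}\min\big\{(2^l\log n/n)^{1/2},\,2^{-lr}\big\}\lesssim e_n(r).
\end{equation}
Condition (A4) remains true when $r$ is replaced by $s$.
Theorem~\ref{thm:band} with this replacement proves the upper bound.

In all lower bounds, $X$ is uniform and $\varepsilon\sim\cN(0,\sigma^2)$ is independent of $X$.
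Conditions (A1) and (A2) then hold, and we identify a law with its regression function.
Part (i) of the next lemma is a form of the comparison of linear normal experiments (Hansen and Torgersen, 1974).

\begin{lemma}\label{lem:reduce}
Let $\phi_1,\dots,\phi_p$ be orthonormal in $L^2([0,1]^d)$, with $\sup_x\sum_i\phi_i(x)^2\lesssim n^{1-c}$ for some $c>0$.
For $z\in\R^p$, put $m_z=\sigma(2n)^{-1/2}\sum_iz_i\phi_i$.
\begin{itemize}
\item[(i)] From $y\sim\cN(z,I_p)$ one can generate, without knowing $z$, data whose law is within $o(1)$ in total variation of the law of the sample under $m_z$, uniformly in $z$.
\item[(ii)] Let $\cP'\subset\cP$ and $w=w_n>0$.
Suppose that two priors on $z$ satisfy
\[
\Pi_0\{m_z\in\cP',\ \|m_z\|_\infty\le w\}\to1,\qquad \Pi_1\{m_z\in\cP,\ \|m_z\|_\infty>2w\}\to1,
\]
and that the total variation distance between the two marginal laws of $y$ has upper limit less than $1-3\alpha$.
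Then $W_n(\cP,\cP')\ge w$ for large $n$.
\end{itemize}
\end{lemma}

Fix a smooth function $\varphi$, compactly supported in $(0,1)$ and odd about $1/2$, with $\int\varphi^2=1$.
For an integer $N\lesssim n^{2/(2r+1)}$, put $\varphi_k(x)=\sqrt N\varphi(Nx-k+1)$ for $1\le k\le N$.
By (A4), Lemma~\ref{lem:reduce} applies to the $dN$ functions $\varphi_k(x_j)$, and $z$ is then a $d\times N$ array.
Since the $x_j$ can be chosen separately,
\begin{equation}\label{eq:norm}
\|m_z\|_\infty=H\sum_{j=1}^d\max_k|z_{jk}|,\qquad H:=\sigma\|\varphi\|_\infty\sqrt{N/(2n)} .
\end{equation}
Since the $\varphi_k$ have disjoint supports, there is $c_1>0$ such that, for $t\in\{r,s\}$,
\begin{equation}\label{eq:member}
H\|z\|_\infty\le c_1N^{-t}\quad\Longrightarrow\quad m_z\in\cP_t .
\end{equation}
Below, $c>0$ denotes a constant that is chosen sufficiently small.

Take $N=\lceil(n/\log n)^{1/(2s+1)}\rceil$ and $\mu=c\sqrt{\log N}$, so that $H\mu\asymp cN^{-s}\asymp c\,e_n(s)$.
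Let $k_1,\dots,k_d$ be independent and uniform on $\{1,\dots,N\}$, and put $z_{jk}=\mu1\{k=k_j\}$.
Then $m_z\in\cP_s$.
Suppose that a band is honest over $\cP_s$ and has width $w<dH\mu/2$ there.
Apply it to the data generated in Lemma~\ref{lem:reduce}(i).
Under the joint law $P$ of $z$, $y$ and the randomization, the event $E=\{m_z\in\cC,\ |\cC|\le w\}$ has probability at least $1-2\alpha-o(1)$.

Let $Q$ be the corresponding law in which $y\sim\cN(0,I)$ is independent of $z$.
By \eqref{eq:norm}, two location vectors covered by a band of width $w$ differ in fewer than $d/2$ coordinates.
Such a band covers at most $2^dN^{d/2}$ of the $N^d$ vectors, so $Q(E)\le(4/N)^{d/2}$.
The Kullback--Leibler divergence of $P$ from $Q$ is $d\mu^2/2$.
The data processing inequality gives
\[
P(E)\le\frac{d\mu^2/2+\log2}{(d/2)\log(N/4)}=c^2+o(1).
\]
This is a contradiction for $c^2<1/3$, which proves the lower bound.
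\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:sum}
Let $1/2<r<s$ and $d\asymp n^\gamma$ with $\gamma\ge1/(2r+1)$.
\begin{itemize}
\item[(i)] If $\gamma<\gamma^*(r,s)$, then $\sum_{l<J}h_l\lesssim(\log n)^{1/4}n^{-\rho(\gamma)}$ for the default weights, and $\sum_{l<J}h_l\lesssim n^{-\rho(\gamma)}$ for a suitable choice of weights.
\item[(ii)] If $\gamma\ge\gamma^*(r,s)$, then $\sum_{l<J}h_l\lesssim e_n(s)$ for the default weights.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:moment}
Let $I$ be $[-1,1]$ or $[0,1]$.
For each integer $Q\ge1$ there is $b_Q>0$ with the following property.
If $\max_{1\le i\le Q}|v_i|\le b_Q$, then there is a probability law on $I$ whose $i$th moment is that of the uniform law on $I$ plus $v_i$, for $1\le i\le Q$.
\end{lemma}

For even $q$, we use the notation
\[
\nu_q=\frac{q+\gamma}{q(2t_q+1)+1},\qquad N_q=n^{\nu_q}.
\]
Then $N_q^{-t_q}=n^{-\rho_q}$, and for every $N>0$,
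\begin{equation}\label{eq:balance}
\sqrt{N/n}\,(N/n^{\gamma})^{1/(2q)}=(N/N_q)^{(q+1)/(2q)}\,n^{-\rho_q}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All upper bounds follow from Theorem~\ref{thm:band}, \eqref{eq:worst} and Lemma~\ref{lem:sum}.
The third lower bound follows from Proposition~\ref{prop:known}.

For the other two, we apply Lemma~\ref{lem:reduce}(ii) to the arrays of Section~\ref{supp:known}, with $w=dH\mu/5$.
Under $\Pi_i$, the entries of $z$ are i.i.d.\ with a law $G_i$, where $G_1$ gives mass $1/N$ to $\{\pm\mu\}$ and $G_0$ is supported on $[-a,a]$ with $a=o(\mu)$.
Under $\Pi_1$, each row has an entry of modulus $\mu$ with probability at least $1-e^{-1}>1/2$.
Since $d\to\infty$, \eqref{eq:norm} gives $\|m_z\|_\infty\ge dH\mu/2>2w$ with probability tending to one.
Under $\Pi_0$, we have $\|m_z\|_\infty\le dHa\le w$.
It remains to choose $N,\mu,G_0,G_1$, to check \eqref{eq:member}, and to bound the chi-square divergence $\chi^2$ between the marginal laws of $y$.
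Their total variation distance is at most $\sqrt{\chi^2}$.

\emph{The case $\gamma<1/(2r+1)$.}
Take $N=\lceil(n/\log n)^{1/(2r+1)}\rceil$, $\mu=c\sqrt{\log n}$, $G_0=\delta_0$ and $G_1=(1-1/N)\delta_0+\delta_\mu/N$.
Then $H\mu\asymp cN^{-r}\asymp c\,e_n(r)$, so $\Pi_1$ is supported on $\cP_r$.
If $c^2<1/(2r+1)-\gamma$, then
\[
1+\chi^2=\{1+(e^{\mu^2}-1)/N^2\}^{dN}\le\exp(dn^{c^2}/N)\to1 .
\]
Hence $W_n(\cP_r,\cP_s)\gtrsim d\,e_n(r)$.

\emph{The case $1/(2r+1)\le\gamma<\gamma^*(r,s)$.}
Fix an even $q$ with $\rho_q=\rho(\gamma)$, and take
\[
N=\lceil N_q\rceil,\qquad\mu=c(N/d)^{1/(2q)} .
\]
This $N$ is admissible, because $\nu_q<(q+1)/\{q(2r+1)\}<2/(2r+1)$.
From $\gamma(2t_q+1)\ge1$ we get $\nu_q\le\gamma$, so that $\mu\le1$ for small $c$.
By \eqref{eq:balance},
\begin{equation}\label{eq:height}
H\mu\asymp c\,n^{-\rho_q}\asymp cN^{-t_q}\le cN^{-r}.
\end{equation}
Put $a=0$ if $q=2$, and $a=\mu(b_{q-1}N)^{-1/(q-2)}$ if $q\ge4$.
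Then $a=o(\mu)$ and $a^q=o(\mu^q/N)$.
Let
\[
G_1=\Big(1-\frac1N\Big)\mathrm{Unif}[-a,a]+\frac{\delta_{-\mu}+\delta_\mu}{2N},
\]
where $\mathrm{Unif}[0,0]=\delta_0$.
By \eqref{eq:height}, $\Pi_1$ is supported on $\cP_r$.

We claim that some law $G_0$ on $[-a,a]$ has the same first $q-1$ moments as $G_1$.
For $q=2$, take $G_0=\delta_0$.
For $q\ge4$, rescale $G_1$ by $1/a$.
Its odd moments vanish.
Its even moments of order at most $q-2$ differ from those of $\mathrm{Unif}[-1,1]$ by at most $N^{-1}(\mu/a)^{q-2}=b_{q-1}$.
Lemma~\ref{lem:moment} now gives the claim.
For $q\ge4$ we also have $Ha\lesssim cN^{-t_q-1/(q-2)}\le cN^{-s}$.
Thus, in either case, $\Pi_0$ is supported on $\cP_s$.

Let $f$ be the standard normal density and $f_i=G_i*f$.
Since $G_0$ is centered and supported on $[-1,1]$, Jensen's inequality gives $f_0\ge e^{-1/2}f$.
Let $\Delta_i$ be the difference between the $i$th moments of $G_1$ and $G_0$.
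It vanishes for $i<q$, and $|\Delta_i|\le2a^q+\mu^q/N\le2\mu^q/N$ for $i\ge q$.
Using $\int f(y-u)f(y-v)/f(y)\,dy=e^{uv}$ and expanding the exponential, we obtain
\[
\int\frac{(f_1-f_0)^2}{f_0}\le e^{1/2}\sum_{i\ge q}\frac{\Delta_i^2}{i!}\le\frac{5\mu^{2q}}{N^2}=\frac{5c^{2q}}{dN}.
\]
There are $dN$ independent coordinates, so $1+\chi^2\le\exp(5c^{2q})$.
For small $c$, Lemma~\ref{lem:reduce}(ii) and \eqref{eq:height} give $W_n(\cP_r,\cP_s)\gtrsim d\,n^{-\rho(\gamma)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:range}}

The default band does not depend on $s$, and it has width $O(d\,e_n(r))$ on $\cP_r$.
By Theorem~\ref{thm:main}, the required condition is therefore $\gamma\ge\sup_q\sup_{r<s\le\bar s}\gamma_q$.
The number $\gamma_2$ increases with $s$, which gives the second entry of the maximum.

For $q\ge4$, put $x=1/(q-2)\le1/2$.
If $s\le r+x$, then $\gamma_q=\{(q+1)s-qr\}/\{r(2s+1)\}$, which increases with $s$.
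If $s\ge r+x$, then
\begin{equation}\label{eq:gammaq}
\gamma_q=\frac1{2s+1}\Big\{1+\frac{q+1}{s(q-2)-1}\Big\},
\end{equation}
which decreases with $s$.
The maximum over $s$ is thus $(r+1+3x)/\{r(2r+1+2x)\}$.
This increases with $x$, and at $x=1/2$ it equals the first entry of the maximum.
Both entries are less than $3/(2r)$ by inspection.
\qed

\subsection{Proof of Theorem~\ref{thm:rough}}

\emph{Proof of (i).}
Split the sample into two halves, and use the construction of Section~\ref{sec:method} with sample size $\lfloor n/2\rfloor$ and default weights.
Write $\theta_{jl}=(\theta_{jlk})_k$ and $N=2^l$.

The first half is used for screening.
For $q\in\cQ$, divide it into $q_0$ groups of $q$ batches.
In each group, compute the statistic $T_+^{1/q}$ of Lemma~\ref{lem:power} for the vector $\theta_{jl}$.
Let $V_{jlq}$ be the median of these $q_0$ values plus $\|\tilde\theta_{jl}\|_\infty$, where $\tilde\theta$ is computed from the first half.
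Apply Proposition~\ref{prop:pilot} with $qq_0$ batches, Lemma~\ref{lem:power} with $\delta=1/4$, Hoeffding's inequality and a union bound.
With probability $1-o(1)$, for all $j,l,q$,
\begin{equation}\label{eq:screen}
\|\theta_{jl}\|_q\lesssim V_{jlq}+\tau'N^{1/(2q)},\qquad
V_{jlq}\lesssim\|\theta_{jl}\|_q+\tau'N^{1/(2q)},\qquad
\tau':=\sqrt{\frac{q\log n}{n}} .
\end{equation}
Here we used $\|\theta_{jl}\|_\infty\le\|\theta_{jl}\|_q$ and $\|\tilde\theta-\theta\|_\infty\le\lambda\lesssim\tau'$.

Remove the $d_0$ indices $j$ with the largest $V_{jlq}$, and call the remaining set $A=A_{lq}$.
Let $\theta_{Al}$ be the part of $\theta_l$ with $j\in A$, and let $P\in\cP_{s,d_0}$.
If a rough component remains in $A$, then a smooth component with at least as large a value of $V_{jlq}$ has been removed.
By \eqref{eq:screen}, every remaining rough component satisfies $\|\theta_{jl}\|_q\lesssim N^{1/q-s-1/2}+\tau'N^{1/(2q)}$.
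There are at most $d_0$ of them, so
\begin{equation}\label{eq:retained}
\|\theta_{Al}\|_q\lesssim(dN)^{1/q}N^{-s-1/2}+\tau'(d_0^2N)^{1/(2q)} .
\end{equation}

From the second half, compute $\tilde\theta$ again, and compute $U_{lq}$ by \eqref{eq:U} using only $j\in A_{lq}$.
Let $\lambda_l=\min\{\lambda,c_0MN^{-r-1/2}\}$.
Define the baseline estimate of $\theta_{jl}$ as $\tilde\theta_{jl}$ if $\lambda_l=\lambda$, and as zero otherwise.
At level $l$, we may use the baseline for all $j$, with total error bound $d\lambda_l$.
Alternatively, for any $q\in\cQ$, we may use zero on $A_{lq}$ and the baseline elsewhere, with total error bound $d^{1-1/q}U_{lq}+d_0\lambda_l$.
Choose the option with the smallest bound, and put this bound in place of $d\min(\lambda,B_l)$ in $\hat w$.
Conditionally on the first half, the coverage proof of Theorem~\ref{thm:band} applies without change.
The band is therefore honest over $\cP_r$.

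With probability at least $1-2\alpha/3-o(1)$, we have \eqref{eq:retained} as well as \eqref{eq:Ubound} with $\theta_{Al}$ in place of $\theta_l$.
Since $\omega_l^{-1/q}\lesssim\sqrt{\log n}$, these give
\[
\sqrt N\,d^{-1/q}U_{lq}\lesssim\log n\,\bigg[N^{1/q-s}+\sqrt{\frac{qN}{n}}\Big(\frac{N}{d'\omega_l}\Big)^{1/(2q)}\bigg],
\qquad d':=\frac{d^2}{d+d_0^2}\asymp n^{\gamma'} .
\]
Let $h_l'$ be \eqref{eq:h} with $d'$ in place of $d$.
The width is then at most a constant times $d\log n\sum_lh_l'+d_0\sum_l2^{l/2}\lambda_l$.
Lemma~\ref{lem:sum} gives $\sum_lh_l'\lesssim(\log n)^{1/2}n^{-\rho(\gamma')}$, and \eqref{eq:worst} bounds the second sum.

\medskip
\emph{Proof of (ii).}
If $\gamma<1/(2r+1)$, the claim follows from Theorem~\ref{thm:main}.
Otherwise $2(\gamma-\gamma_0)<1/(2r+1)\le\gamma$, so $d_0\to\infty$.
Take $N=\lceil n^{1/(2r+1)}\rceil$ and $\mu=c$.
Put $\beta=d_0/(2d)$.
Then $\beta\to0$, and $\beta\gtrsim N^{-1/2+2\eta}$ for some $0<\eta<1/4$.
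Let $\bar\pi=N^{-1/2-\eta}$, and fix $Q$ so large that $dN^{-\eta Q}\to0$.

Under $\Pi_i$, the rows of $z$ are independent.
Each row draws a rate $\pi$ from $G_i$, and its entries then independently equal $\mu$ with probability $\pi$ and zero otherwise.
Here
\[
G_1=(1-\beta)\delta_{1/N}+\beta\,\mathrm{Unif}[0,\bar\pi],\qquad G_0=(1-\beta)\delta_0+\beta G,
\]
and $G$ is a law on $[0,\bar\pi]$ for which the first $Q$ moments of $G_0$ and $G_1$ agree.
It exists by Lemma~\ref{lem:moment}: after rescaling by $1/\bar\pi$, the required perturbations of the moments are at most $1/(\beta N\bar\pi)\lesssim N^{-\eta}$.

By \eqref{eq:member}, both priors are supported on $\cP_r$.
Under $\Pi_0$, with probability tending to one, at most $d_0$ rows are nonzero, so that $m_z\in\cP_{s,d_0}$ and $\|m_z\|_\infty\le d_0H\mu$.
Under $\Pi_1$, at least $d/2$ rows are nonzero with probability tending to one.

The density of one row of $y$ with respect to $\cN(0,I_N)$ is $\int\prod_k(1+\pi\xi_k)\,dG_i(\pi)$, where $\xi_k=e^{\mu y_k-\mu^2/2}-1$.
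Under $\cN(0,I_N)$, the $\xi_k$ are independent and centered, with variance $e^{\mu^2}-1\le1$.
On expanding the product, the squared $L^2$ distance between the two densities is at most
\[
\sum_{i>Q}\binom Ni\bar\pi^{2i}\le\sum_{i>Q}N^{-2\eta i}\lesssim N^{-2\eta Q}.
\]
The total variation distance for all $d$ rows is thus $O(dN^{-\eta Q})=o(1)$.
Lemma~\ref{lem:reduce}(ii) with $w=dH\mu/5\asymp d\,n^{-r/(2r+1)}$ completes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:inter}}

\emph{Upper bounds.}
Let $t\in\{r,s\}$.
Choose powers of two $N\asymp(nd/\log n)^{1/(2t+2)}$ and $K\asymp N^{1+1/t}$.
Let $\Psi_K$ be the orthonormal system consisting of the constant, the $\psi_{lk}(x_j)$ with $2^l<K$, and the products of two such functions of distinct coordinates.
Then $\sup_x\|\Psi_K(x)\|_2^2\lesssim d^2K^2\lesssim n^{2\gamma+(1+\gamma)/r}$, and this exponent is less than one.
By \eqref{eq:chernoff}, the empirical Gram matrix is at least $I/2$ with probability tending to one.

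On this event, the error of the least squares coefficients is $\xi+\zeta$, as in the proof of Proposition~\ref{prop:pilot}.
Here $\xi$ is conditionally centered Gaussian with covariance at most $(2\sigma^2/n)I$.
Also $\|\zeta\|_2=O_p(dK^{-t})$, because the approximation errors of distinct terms of $m$ are orthogonal.
Keep only the coefficients of the subsystem $\Psi_N$, and view $\Psi_N(x)$ as padded with zeros.
It satisfies $\sup_x\|\Psi_N(x)\|_2\lesssim dN$.

The uniform error has three parts.
The approximation error is $O(d^2N^{-t})$.
The contribution of $\zeta$ is $O_p(dN\cdot dK^{-t})=O_p(d^2N^{-t})$.
For the contribution of $\xi$, note that on each of the $N^d$ product cells, $\Psi_N$ is Lipschitz with a constant polynomial in $n$.
Its range therefore has a $1/n$-net of cardinality $n^{O(d)}$.
A Gaussian union bound and $\|\xi\|_2=O_p(1)$ give
\[
\sup_x|\Psi_N(x)^\top\xi|=O_p\big(dN\sqrt{d\log n/n}\big)=O_p(d^2N^{-t}).
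\]
These bounds are uniform over $\cI_t$, and $d^2N^{-t}\asymp w_n(t)$.
A band of fixed width around this estimator shows that $W_n(\cI_t,\cI_t)\lesssim w_n(t)$.

\emph{Lower bound.}
Since $W_n(\cI_r,\cI_s)\le W_n(\cI_r,\cI_r)$, it remains to prove $W_n(\cI_r,\cI_s)\gtrsim w_n(r)$.
Take $N=\lceil(nd/\log n)^{1/(2r+2)}\rceil$ and $\mu^2=c(\log N)/d$.
Lemma~\ref{lem:reduce} applies to the functions $\varphi_k(x_j)\varphi_{k'}(x_{j'})$ with $j<j'$.
Let $\Pi_0=\delta_0$.
Under $\Pi_1$, draw independent uniform locations $k_j$ and uniform signs $v_j$, and put
\[
m_z(x)=\frac{\sigma\mu}{\sqrt{2n}}\sum_{j<j'}v_jv_{j'}\varphi_{k_j}(x_j)\varphi_{k_{j'}}(x_{j'}).
\]
Each term is a bump of side $1/N$ and height of order $\mu N/\sqrt n\asymp\sqrt c\,N^{-r}$, so $m_z\in\cI_r$ for small $c$.
Choosing each $x_j$ to maximize $v_j\varphi_{k_j}$ shows that $\|m_z\|_\infty\asymp\sqrt c\,w_n(r)$.

We bound $\chi^2$ by the sub-Gaussian method for spiked matrices (Perry et al., 2018).
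For two independent draws $z,z'$, put $\xi_j=v_jv_j'1\{k_j=k_j'\}$.
Then
\[
1+\chi^2=\E e^{\langle z,z'\rangle}=\E\exp\Big(\mu^2\sum_{j<j'}\xi_j\xi_{j'}\Big)\le\E\exp\Big\{\frac{\mu^2}2\Big(\sum_j\xi_j\Big)^2\Big\}.
\]
For $N\ge3$ and all real $u$,
\[
\E e^{u\xi_1}=1+(\cosh u-1)/N\le\exp(u^2/\log N).
\]
Indeed, for $|u|\ge\log N$ the left side is at most $e^{|u|}$.
For $|u|\le\log N$, the monotonicity of $(\cosh u-1)/u^2$ in $|u|$ gives $\cosh u-1\le u^2N/(\log N)^2$.
With an independent standard normal variable $g$, we conclude that
\[
1+\chi^2\le\E\exp\Big(\mu g\sum_j\xi_j\Big)\le\E e^{cg^2}=(1-2c)^{-1/2}.
\]
For small $c$, Lemma~\ref{lem:reduce}(ii) gives the result.
\qed

\section{Proofs of the lemmas}\label{supp:lemmas}

\subsection{Proof of Lemma~\ref{lem:power}}

Let $\vartheta$ and $\Sigma$ be the mean and covariance of $\hat\theta^{(1)}$.
The hypothesis gives $\Sigma\preceq\tau^2I$ and $\|\vartheta-\theta\|_2\le\tau$.
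Put $u=\|\vartheta\|_q$ and $v=\|\vartheta\|_\infty$.
By independence, $\E T=u^q$ and
\[
\Var\,T=\sum_{i,i'}\big\{(\vartheta_i\vartheta_{i'}+\Sigma_{ii'})^q-(\vartheta_i\vartheta_{i'})^q\big\}
=\sum_{k=1}^q\binom qk\sum_{i,i'}\vartheta_i^{q-k}(\Sigma_{ii'})^k\vartheta_{i'}^{q-k}.
\]
The matrix with entries $(\Sigma_{ii'})^k$ is a principal submatrix of $\Sigma^{\otimes k}$, so its norm is at most $\tau^{2k}$.
Hence
\[
\Var\,T\le\sum_i(\vartheta_i^2+\tau^2)^q\le2^q\big(v^qu^q+D\tau^{2q}\big).
\]
By Chebyshev's inequality and $xy\le(x^2+y^2)/2$, with probability at least $1-\delta$,
\[
|T-u^q|\le\delta^{-1/2}(2v)^{q/2}u^{q/2}+\sqrt{D/\delta}\,(\sqrt2\,\tau)^q\le\tfrac12u^q+F^q,
\]
where $F=2v\delta^{-1/q}+\sqrt2\,\tau(D/\delta)^{1/(2q)}$.
Taking $q$th roots gives $u\le\sqrt2\,(T_+^{1/q}+F)$ and $T_+^{1/q}\le\sqrt{3/2}\,u+F$.
Both claims follow, since $|u-\|\theta\|_q|\le\tau$, $v\le\|\theta\|_\infty+\tau$ and $2\sqrt2+1<4$.
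\qed

\subsection{Proof of Lemma~\ref{lem:sum}}

The sequence $t_q$ is nondecreasing.
For fixed $t\ge r$, the ratio $(q+\gamma)/\{q(2t+1)+1\}$ is nonincreasing in $q$, because $\gamma(2t+1)\ge1$.
Hence $\nu_q$ is nonincreasing, and its limit is $1/(2s+1)$.
Write $N=2^l$ and $\rho=\rho(\gamma)$, and fix an even integer $Q$ to be chosen below.

\emph{Fine levels.}
The levels with $N>N_2$ contribute at most $\sum N^{-r}\lesssim n^{-\rho_2}$.
For even $q\le Q$ and $N_{q+2}<N\le N_q$, we use the order $q$ in \eqref{eq:h}.
Since $\min(N^{-r},N^{1/q-s})=N^{-t_{q+2}}$, identity \eqref{eq:balance} gives
\[
h_l\lesssim N^{-t_{q+2}}+\omega_l^{-1/(2q)}(N/N_q)^{(q+1)/(2q)}n^{-\rho_q}.
\]
Over this range, the first term sums to $O(n^{-\rho_{q+2}})$.
With the default weights, the second sums to $O(J^{1/4}n^{-\rho_q})$.
Therefore
\begin{equation}\label{eq:fine}
\sum_{l<J:\ 2^l>N_{Q+2}}h_l\lesssim(\log n)^{1/4}n^{-\rho}.
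\end{equation}
Alternatively, take $\omega_l=1/(2J)+N/(2QN_q)$ on the range that belongs to $q\le Q$, and $\omega_l=1/(2J)$ elsewhere.
These weights sum to at most one.
The second term is then $O\{(N/N_q)^{1/2}n^{-\rho_q}\}$, and \eqref{eq:fine} holds without the logarithm.

\emph{Proof of (i).}
Here $\rho<s/(2s+1)=\lim_q(1-\nu_q)/2$.
Choose $Q$ with $(1-\nu_{Q+2})/2>\rho$.
By the first entry of \eqref{eq:h}, the levels with $N\le N_{Q+2}$ contribute $O\{(N_{Q+2}\log n/n)^{1/2}\}=o(n^{-\rho})$.

\emph{Proof of (ii).}
Here $\rho=s/(2s+1)>1/4$, so the right side of \eqref{eq:fine} is $O(e_n(s))$.
On the remaining levels, the order must depend on $n$ and $l$.
Put $g=(2s+1)\gamma$.
By \eqref{eq:gammaq} with $q$ large, $g>1+1/s$.
Since also $1/s<2$, we can choose $c>1/s$ and $\eta>0$ such that
\[
c':=c(1+\eta)+2\eta<\min\{2,\ g-1-2\eta\}.
\]
Let $N_*=(n/\log n)^{1/(2s+1)}$, so that $N_*^{-s}=(N_*\log n/n)^{1/2}=e_n(s)$.
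Choose $Q$ such that $N_{Q+2}\le N_*^{1+\eta}$ for large $n$.
The levels with $N<2N_*$ contribute $O(e_n(s))$ by the first entry of \eqref{eq:h}.

It remains to treat $N=xN_*$ with $2\le x\le N_*^\eta$.
Let $q$ be the smallest even integer with $q\ge c\log N/\log x$.
Since $\log x\le\eta\log N_*$ and $\log N_*\le\frac12\log n$,
\[
q\le c'\frac{\log N_*}{\log x}\le\log_2n ,
\]
so $q\in\cQ$.
By construction, $N^{1/q}\le x^{1/c}$.
For large $n$ we also have $N/(d\omega_l)\le N_*^{-(g-1-2\eta)}$, and hence $\{N/(d\omega_l)\}^{1/(2q)}\le x^{-(g-1-2\eta)/(2c')}$.
Substituting in \eqref{eq:h} gives
\[
h_l\lesssim e_n(s)\Big\{x^{1/c-s}+x^{1/2-(g-1-2\eta)/(2c')}\Big\}.
\]
Both exponents are negative, and $x$ doubles from one level to the next.
These levels therefore contribute $O(e_n(s))$.
\qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

(i) Draw $X_1,\dots,X_n$ uniformly, and let $A$ be the $n\times p$ matrix with entries $\phi_k(X_i)/\sqrt{2n}$.
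Since $p=\int\sum_k\phi_k^2\lesssim n^{1-c}$, \eqref{eq:chernoff} shows that $\|A\|\le1$ with probability $1-o(1)$.
On this event, draw an independent $y'\sim\cN(0,I_n)$ and take the response vector
\[
\sigma\big\{Ay+(I_n-AA^\top)^{1/2}y'\big\}.
\]
Given the covariates, its law is $\cN(\sigma Az,\sigma^2I_n)$, which is the law of the responses under $m_z$.
Off this event, take zero responses.

(ii) Suppose that a band is honest over $\cP$ and has width $w$ on $\cP'$.
Apply it to the data generated in (i), and let $E$ be the event that $\cC(x)\subset[-2w,2w]$ for all $x$.
If $\|m_z\|_\infty\le w$, then coverage and $|\cC|\le w$ together imply $E$.
So $E$ has probability at least $1-2\alpha-o(1)$ under $\Pi_0$.
If $\|m_z\|_\infty>2w$, then $E$ excludes coverage.
So $E$ has probability at most $\alpha+o(1)$ under $\Pi_1$.
The total variation distance is therefore at least $1-3\alpha-o(1)$, which is impossible for large $n$.
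\qed

\subsection{Proof of Lemma~\ref{lem:moment}}

The Gram matrix of $1,x,\dots,x^Q$ in $L^2(I)$ is invertible.
Hence there is a unique polynomial $p_v$ of degree at most $Q$ with $\int_Ip_v=0$ and $\int_Ix^ip_v(x)\,dx=v_i$ for $1\le i\le Q$.
It depends linearly on $v$, so $\sup_I|p_v|\le1/2$ when $b_Q$ is small enough.
The uniform density on $I$ plus $p_v$ is then a probability density with the required moments.
\qed

\end{document}
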